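# Folding Can Beat Linear Sensing: The Exact Accuracy of Sparse Reconstruction from Noisy Modulo Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modulo sensor is usually treated as a substitute for a linear sensor of unlimited range. We ask whether it can be *more* accurate than the sensor it replaces, at the same noise level. It can, by an unbounded factor. Consider an $s$-sparse signal in $\mathbb R^n$ and $m$ Gaussian measurements, with noise of fixed variance added after folding. The minimax error is asymptotically $s\log(n/s)/(\kappa m)$ for an explicit $\kappa$, while a linear sensor achieves only the order $\sqrt{s\log(n/s)/m}$. The formula holds even at exponentially large amplitudes, and we determine exactly how noise before the fold degrades it. For bounded amplitudes, we give a linear-time algorithm whose error is asymptotically at most twice the optimum. For very sparse signals, we prove a matching barrier for low-degree tests.

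## I. Introduction

### A. Motivation

Shah and Hegde [1] reconstruct a sparse signal from Gaussian measurements reduced modulo $R$. They single out one difficulty. If a measurement is assigned to the wrong side of a fold, the resulting error is a full period, however close to the fold that measurement was. Their algorithm therefore treats such measurements as outliers.

The same fact can be read in reverse. A tiny change in the signal can move a measurement across a fold, and the resulting jump is visible through noise that would hide the change itself. This suggests a question: *do the folds make a modulo sensor more accurate than an ideal linear sensor, and by exactly how much?*

We study the observations
$$y_i=f(\langle a_i,x\rangle+\tau\xi_i)+\sigma w_i,\qquad i=1,\dots,m. \tag{1}$$
Here $f$ is either the modulo map or its two-period version from [1]. The $a_i\sim N(0,I_n)$ and $\xi_i,w_i\sim N(0,1)$ are independent. Thus $\tau$ is the noise level before the fold, and $\sigma$ is the readout noise after it.

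### B. Our contributions

Let $L=\log(n/s)$. The answer depends on a constant $\kappa$, defined in (5), which is the density of measurements at the folds times the information carried by one fold. Put
$$\epsilon_0=\frac{sL}{\kappa m},\qquad \epsilon_\star=\sqrt{\epsilon_0^2+2\tau\epsilon_0},\qquad \epsilon_{\rm alg}=\sqrt{2\epsilon_0^2+2\epsilon_0\sqrt{\epsilon_0^2+\tau^2}}. \tag{2}$$
We fix $R,\sigma>0$, and let $s$, $L$ and $m/(sL)$ tend to infinity, with $\tau\to0$ at any rate. We prove the following.

1. **The minimax error is $(1+o(1))\epsilon_\star$** (Theorems 8 and 10). For the full modulo map, the amplitude is unknown and may be as large as $e^{o(m/s)}$.
2. **Error arbitrarily close to $\epsilon_{\rm alg}$ is attainable in $O(mn)$ operations** for bounded amplitudes (Theorem 7). The ratio $\epsilon_{\rm alg}/\epsilon_\star$ is at most $2$. It equals $2$ when $\tau=0$, for every $R$ and $\sigma$, and it tends to $1$ when $\tau\gg\epsilon_0$.
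3. **The value $\epsilon_{\rm alg}$ is a sharp barrier for low-degree tests** when $s=n^{o(1)}$ (Theorem 11).

For a linear sensor the minimax error is $\sigma\sqrt{2sL/m}$ [2], and both $\epsilon_\star$ and $\epsilon_{\rm alg}$ are of smaller order. In particular, a decoder that unfolds perfectly and then discards the bin-indices loses an unbounded factor. The condition $\tau\to0$ is necessary for an unbounded gain (Remark 1).

### C. Techniques

Suppose that all of $x$ is known except a part of norm $d$, spread over many coordinates. We show that one observation carries about $\kappa(\sqrt{d^2+\tau^2}-\tau)$ nats about this part. For $\tau=0$ this is linear in $d$, whereas a linear sensor gives $d^2/(2\sigma^2)$. Equating the total information with the support entropy $sL$ gives $\epsilon_\star$.

To attain this value, we show that the coefficients on any set of $O(s)$ coordinates can be estimated at negligible cost. It remains to find a set that contains enough of the signal. A likelihood search does this optimally.

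Our efficient algorithm tests coordinates one at a time, so it is governed by Fisher information. At a fold, the Fisher and Shannon constants coincide (Lemma 5). This is why the factor two depends on neither $R$ nor $\sigma$.

### D. Paper organization

Section II reviews prior work and Section III fixes the model. Section IV describes the algorithms, and Section V contains the theorems and proofs. Section VI evaluates the constants, and Section VII discusses limitations.

## II. Prior work

*Modulo recovery.* Noise added after folding is a standard model in unlimited sampling, where the aim is stable unfolding [3]. Guo and Bhandari [4] derive Cramér–Rao bounds of the usual Gaussian form for spectral estimation from folded samples. In compressed sensing, [1] treats noiseless recovery and [5] treats identifiability. Abdalla et al. [6] prove uniform lower Lipschitz bounds for folded random measurements. Folding is also known to reduce quantization noise, because a smaller range permits a finer step [7]. Our gain is different, since both sensors have the same $\sigma$.

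*Discontinuous observations.* That jumps permit $1/m$ rates is classical [8]. Rates of this type, up to constants and logarithms, are known for one-bit compressed sensing [9], [10] and sparse change-plane regression [11]. The transition between $1/m$ and $1/\sqrt m$ appears in binary regression [12], [13]. These works do not identify an exact minimax constant. Our initialization adapts the shrinking-band idea of margin-based learning [14].

*Sharp constants.* Su and Candès [2] determine the minimax constant for the linear model, where an efficient estimator attains it. Information-density analyses of support recovery [15] and all-or-nothing transitions [16], [17] underlie our Theorems 8 and 10. Takeuchi [18] obtains message-passing thresholds for a fixed prior when $m\asymp sL$. We need worst-case bounds over all coefficient profiles, in a regime where a vanishing fraction of the observations carries the information. Theorem 11 combines the conditioning method of [19] with the notion of coordinate degree [20].

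| Work | Observations | Error | Exact constant? |
|---|---|---|---|
| [2] | linear, noisy | $\sigma\sqrt{2sL/m}$ | yes |
| [10] | signs | $\tilde O(s/m)$, direction only | no |
| [11] | change plane, noisy | $O\big(\frac{sL}m\log\frac m{sL}\big)$ | no |
| Here, $\tau=0$ | modulo, noisy | $sL/(\kappa m)$; twice this efficiently | yes |

## III. Preliminaries

### A. Notation

Norms are Euclidean and logarithms are natural. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The operator $H_s$ keeps the $s$ entries of largest magnitude. We write $\phi_r$ for the $N(0,r^2)$ density, $\phi=\phi_1$, and $\Phi$ for the standard normal distribution function. Throughout, $S=\operatorname{supp}x$ and $r=\|x\|$.

Positive constants $c,C$ may depend on $R$, $\sigma$ and previously fixed parameters. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the fixed signal $x$.

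We use three standard facts. First, if $X_1,\dots,X_M$ are i.i.d. with $\mathbb E[X_1^2e^{c|X_1|}]\le\Sigma$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\tfrac1M\textstyle\sum_i X_i-\mathbb EX_1\Big|>t\Big)\le2e^{-c'Mt^2/\Sigma},\qquad 0<t\le\Sigma. \tag{3}$$
Second, there are $1/2$-nets of the unit spheres on all supports of size $O(s)$ with $e^{O(sL)}$ points in total. Third, for $s$-sparse $z$,
$$\|H_sh-z\|\le2\max_{|J|\le2s}\|(h-z)_J\|. \tag{4}$$

### B. Mathematical model

Write $f(t)=t-R\nu(t)$, where the bin-index $\nu$ increases by one at each point of a fold set $\Lambda$. We treat two cases together.

- **Full modulo:** $\nu(t)=\lfloor t/R\rfloor$ and $\Lambda=R\mathbb Z$. Signals are $s$-sparse with $1\le r\le D$, where $\log D=o(m/s)$.
- **Two periods:** $\nu(t)=-\mathbf 1\{t<0\}$ and $\Lambda=\{0\}$. Signals are $s$-sparse with $r=D=1$, as in the synthetic experiments of [1].

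The norm is fixed in the second case because rescaling $x$ moves no measurement across $0$. The decoder knows $s,R,\sigma,\tau,D$. The limits of Section I-B are in force throughout.

Let $[t]$ be $t$ minus its nearest point in $\Lambda$. If $t\sim N(0,r^2)$, then $[t]$ has density $\rho_r(u)=\sum_{t'\in\Lambda}\phi_r(t'+u)$ on its range. For the full modulo map, Poisson summation gives
$$\rho_r(u)=R^{-1}\sum_{j\in\mathbb Z}e^{-2\pi^2j^2r^2/R^2}\cos(2\pi ju/R).$$
In both cases, $\rho_r(u)$ is bounded and uniformly continuous in $(r,u)$ for $r\ge1/2$. Moreover, $\rho(r):=\rho_r(0)$ is bounded below on the signal class.

For independent standard Gaussians $G,w$, a magnified fold is the channel
$$Y_v=R\,\mathbf 1\{v+G<0\}+\sigma w,\qquad v\in\mathbb R.$$
Its output density is $q_v(y)=\Phi(v)\phi_\sigma(y)+\Phi(-v)\phi_\sigma(y-R)$. Writing $I(\cdot\,;\cdot)$ for mutual information, define
$$\mathcal I=\int_{\mathbb R}I(G;Y_v)\,dv,\qquad \kappa=\kappa(r)=\mathcal I\,\rho(r). \tag{5}$$

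The quantities $\epsilon_\star$ and $\epsilon_{\rm alg}$ are, respectively, the positive solutions $d$ of
$$\sqrt{d^2+\tau^2}-\tau=\epsilon_0,\qquad\qquad \frac{d^2}{2\sqrt{d^2+\tau^2}}=\epsilon_0. \tag{6}$$
Each left-hand side, divided by $d$, is nondecreasing in $d$. We also use the scales
$$\ell=\tau+sL/m,\qquad \epsilon=\sqrt{\ell sL/m}.$$
They satisfy $sL/m\le\epsilon\le\ell\to0$, $m\epsilon^2=\ell sL$, and $\epsilon\asymp\epsilon_\star\asymp\epsilon_{\rm alg}$.

## IV. Sparse signal recovery

Fix an accuracy $\eta\in(0,1/2)$. We reserve a *main batch* of $m'=\lfloor(1-\eta/10)m\rfloor$ observations. All *fresh* observations below are taken, without reuse, from the remainder. The constants $K_0,\delta_0,C_1,B,K_1$ are chosen in Section V.

### A. Initialization from the wrong bin-indices

Gaussian integration by parts gives
$$F(z):=\mathbb E[a\,\nu(\langle a,z\rangle+\tau\xi)]=\rho\big(\sqrt{\|z\|^2+\tau^2}\big)z.$$
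Given an estimate $z$ with $\|z-x\|\le\delta$, we use the observations near its folds to estimate $F(x)$. From $M$ fresh observations and simulated standard Gaussians $\xi_i'$, compute
$$h=F(z)+\frac1{MR}\sum_{i=1}^Ma_i\,\mathbf 1\{|[\langle a_i,z\rangle]|\le K(\delta+\tau)\}\,\big(f(\langle a_i,z\rangle+\tau\xi_i')-y_i\big). \tag{7}$$

To invert $F$, let $\Gamma(h)$ be the following vector in the direction of $h$. With two periods, its norm is $1$. For the full modulo map, its norm is the $r'\ge1$ for which $r'\rho(\sqrt{r'^2+\tau^2})$ is closest to $\|h\|$.

**Algorithm 1 (initialization).** Put $\omega=2\pi/R$.

1. Take $\lceil\sqrt{ms(L+\log D)}\rceil$ fresh observations. If $D$ is bounded, set
$$z=\frac{H_s(\sum_ia_i\sin\omega y_i)}{\omega\sum_i\cos\omega y_i}.$$
Otherwise, let $z$ maximize $\sum_i\cos(\omega(y_i-\langle a_i,z\rangle))$ over a minimal $\delta_0/4$-net of the signal class.
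2. Let $i_0$ be the largest integer with $2^{i_0}B\epsilon\le\delta_0$. For $i=i_0,\dots,1$, compute (7) with
$$\delta=2^iB\epsilon,\qquad K=K_0,\qquad M=\lceil C_1isL(\delta+\tau)/\delta^2\rceil,$$
and replace $z$ by $\Gamma(H_sh)$.
3. Return $z^0=z$ and $T_0=\operatorname{supp}z^0$.

For $T\supseteq T_0$, the subroutine $\mathrm{Refit}(T)$ returns $\Gamma(h_T)$. Here $h$ is computed from fresh observations by (7), with
$$z=z^0,\qquad \delta=B\epsilon,\qquad K=\min(\ell^{-1/2},L^{1/4}),\qquad M=\lceil mL^{-1/4}\rceil.$$

### B. Alternating selection and refitting

Define the truncated score
$$\psi(v,y)=\min\{1,(K_1-|v|)_+\}\,\partial_v\log q_v(y).$$
Fix a geometric grid of scales $\beta\in[c\ell,(B+1)\ell]$, with constant ratio close to one.

**Algorithm 2.** Start from $T=T_0$ and repeat the following a constant number of times.

1. Set $z=\mathrm{Refit}(T)$.
2. For each grid value $\beta$, compute $Z=\sum_ia_i\psi([\langle a_i,z\rangle]/\beta,y_i)$ on the main batch. Mark the $2s$ indices outside $T$ with largest $|Z_j|$.
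3. Add all marked indices to $T$.

Return $\mathrm{Refit}(T)$.

### C. Selection by likelihood

Let $p_b(y|t)=\mathbb E\,\phi_\sigma(y-f(t+bG))$.

**Algorithm 3.** For each $J$ of size $s$, take a minimal $\epsilon/L$-net of
$$\{z:\operatorname{supp}z\subseteq J,\ \|z-z^0\|\le B\epsilon\}.$$
Among all resulting pairs $(J,z)$, let $(\hat J,\hat z)$ maximize $\prod_ip_\tau(y_i|\langle a_i,z\rangle)$ on the main batch. Return $\mathrm{Refit}(T_0\cup\hat J)$.

## V. Mathematical Analysis

### A. Initialization and refitting

**Lemma 1.** *Let $t,t',g,g'$ be centered and jointly Gaussian. Assume $\operatorname{Var}t\ge1/4$, $\operatorname{Var}g\le1$, $\operatorname{Var}g'\le1$ and $\operatorname{Var}(t'-t)\le\delta^2\le1$. For $\alpha>0$ and $K\ge0$:*

(a) $\mathbb E[e^{(g^2+g'^2)/8}\mathbf 1\{|[t]|\le\alpha\}]\le C\alpha$;

(b) $\mathbb E[e^{g^2/8}(\nu(t')-\nu(t))^2\mathbf 1\{|[t]|\ge K\delta\}]\le C\delta/(1+K)$;

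(c) $\mathbb E[e^{g^2/8}(f(t')-f(t))^2\mathbf 1\{|[t]|\ge K\delta\}]\le C\delta^2+C\delta/(1+K)$.

*Proof.* For (a), the AM–GM inequality reduces us to the weight $e^{g^2/4}$. We have $g^2\le t^2/\operatorname{Var}t+g_\perp^2$ for a standard Gaussian $g_\perp$ independent of $t$. Weighting by $e^{t^2/(4\operatorname{Var}t)}$ doubles the variance of $t$ and multiplies the mass by $\sqrt2$. The boundedness of $\rho_r(u)$ gives (a).

For (b), take $g'=(t'-t)/\delta$. Then
$$(\nu(t')-\nu(t))^2\le C(1+g'^2)\mathbf 1\{\delta|g'|\ge|[t]|\}.$$
Let $K\ge1$. On the shell $2^jK\delta\le|[t]|<2^{j+1}K\delta$, this is at most $Ce^{g'^2/8}(2^jK)^{-2}$. By (a), the shell contributes at most $C\delta/(2^jK)$. Sum over $j\ge0$. For $K<1$, also apply (a) to $|[t]|\le\delta$.

Part (c) follows from (b) and $f(t)=t-R\nu(t)$. ∎

**Lemma 2.** *Suppose $\|z-x\|\le\delta\le1/2$ and $K\ge1$. Then (7) satisfies*
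$$\|\mathbb Eh-F(x)\|\le C\delta\big(K(\delta+\tau)+1/K\big).$$
*The projection $X$ of one summand on any unit vector $u$ satisfies $\mathbb E[X^2e^{c|X|}]\le CK(\delta+\tau)$.*

*Proof.* Replacing $\xi'$ by $\xi$ does not change the mean. Put $t=\langle a,x\rangle+\tau\xi$ and $t'=\langle a,z\rangle+\tau\xi$, and let $\mathcal E$ be the event in (7). By the definition of $F$,
$$\langle\mathbb Eh-F(x),u\rangle=R^{-1}\mathbb E[\langle a,u\rangle\langle a,z-x\rangle\mathbf 1_{\mathcal E}]-\mathbb E[\langle a,u\rangle(\nu(t)-\nu(t'))\mathbf 1_{\mathcal E^c}].$$
The first term has size at most $CK\delta(\delta+\tau)$, by Lemma 1(a).

On $\mathcal E^c$, either $|[t']|>K\delta$ or $|\xi|>K$. Hence $\mathbf 1_{\mathcal E^c}\le\mathbf 1\{|[t']|>K\delta\}+|\xi|/K$. Since $\nu$ is integer valued, Lemma 1(b) bounds the second term by $C\delta/K$.

Finally, $|f(t_1)-f(t_2)|\le R+|t_1-t_2|$. Thus $|X|\le C|\langle a,u\rangle|(1+|g'|+|w|)\mathbf 1_{\mathcal E}$ for a Gaussian $g'$ of variance at most one. Lemma 1(a) gives the last claim. ∎

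**Lemma 3.** *For suitable constants, Algorithm 1 uses at most $\eta m/20$ observations, and $\|z^0-x\|\le B\epsilon$ w.h.p. Given such a $z^0$, let $T\supseteq T_0$ have size $O(s)$ and be independent of the observations used by Refit. Then w.h.p.*
$$\|\mathrm{Refit}(T)-x_T\|\le\gamma_n\epsilon$$
*for a deterministic sequence $\gamma_n\to0$.*

*Proof.* We first show that, for every signal $x$ and every $h$,
$$\|\Gamma(h)-x\|\le C\|h-F(x)\|. \tag{8}$$
The directions of $h$ and $x$ differ by at most $2\|h-F(x)\|/\|F(x)\|$, and $\|F(x)\|\ge cr$. This settles the two-period case. For the full modulo map,
$$(r\rho(r))'=r^{-1}\sum_{t\in\Lambda}(t/r)^2\phi(t/r)$$
is positive, continuous and tends to $1/R$. Put $\bar r=\sqrt{r^2+\tau^2}$. Then $r\rho(\bar r)=(r/\bar r)\cdot\bar r\rho(\bar r)$ has derivative at least $c$ on $[1,\infty)$. This controls the error in the norm and proves (8).

*Step 1 of the algorithm.* The bin-index cancels in $e^{\mathrm i\omega y}$. With $\chi=e^{-\omega^2(r^2+\tau^2+\sigma^2)/2}$, we have $\mathbb E\cos\omega y=\chi$ and $\mathbb E[a\sin\omega y]=\omega\chi x$. For bounded $D$, (3), a net and (4) give $\|z-x\|=o(1)$ w.h.p.

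For general $D$,
$$\mathbb E\cos(\omega(y-\langle a,z\rangle))=e^{-\omega^2(\|x-z\|^2+\tau^2+\sigma^2)/2}.$$
The net has logarithmic size $O(s(L+\log D))$, which is negligible relative to the batch size. Hoeffding's inequality gives $\|z-x\|\le\delta_0/2$ w.h.p. In both cases the batch has size $o(m)$.

*Step 2.* Choose $K_0$ large and then $\delta_0$ small, so that the bias in Lemma 2 is a sufficiently small multiple of $\delta$. For large $C_1$, (3) and a net give the same bound for $\max_{|J|\le2s}\|(h-\mathbb Eh)_J\|$, except with probability $e^{-isL}$. By (4) and (8), stage $i$ reduces the error bound from $\delta$ to $\delta/2$. The failure probabilities sum to $o(1)$. The stages use at most $\sum_iCi2^{-i}m/B$ observations, which is small enough for large $B$.

*Refitting.* Lemma 2 gives
$$\mathbb E\|(h-F(x))_T\|^2\le o(\epsilon^2)+CsK\ell/M=o(\epsilon^2).$$
Since $\|x_{T^c}\|\le B\epsilon$, the signal $x'=rx_T/\|x_T\|$ satisfies $\|x'-x_T\|+\|F(x')-F(x)_T\|=O(\epsilon^2)$. Apply (8) to $x'$ and use Markov's inequality. ∎

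From now on, the analysis of the algorithms is conditional on $\|z^0-x\|\le B\epsilon$.

### B. The information in a fold

**Lemma 4.** *Let $U\sim N(0,r'^2)$ with $r'\ge1/2$, independent of $G,w$. Put $y=f(U+bG)+\sigma w$ and*
$$W=\log\frac{\phi_\sigma(\sigma w)}{p_b(y|U)}.$$
*As $b\to0$, uniformly in $r'$,*
$$\mathbb EW=(\kappa(r')+o(1))b,\qquad \mathbb E[W^2e^{c|W|}]\le Cb.$$

*Proof.* Let $G'$ be an independent copy of $G$, and let $\mathbb E'$ average over it. Put $\Delta=f(U+bG)-f(U+bG')$ and $\bar\Delta^2=\mathbb E'\Delta^2$. Then $|\Delta|\le R+b|G-G'|$ and
$$e^{-W}=\mathbb E'\exp\big(-w\Delta/\sigma-\Delta^2/(2\sigma^2)\big). \tag{9}$$
The integrand is at most $e^{w^2/2}$. Together with Jensen's inequality, this gives
$$-w^2/2\le W\le w\,\mathbb E'\Delta/\sigma+\bar\Delta^2/(2\sigma^2). \tag{10}$$
In particular, $|W|\le C(1+w^2+G^2)$. By Cauchy–Schwarz, also
$$-W\le e^{-W}-1\le\frac{|w|\bar\Delta}{\sigma}\big(\mathbb E'e^{2|w\Delta|/\sigma}\big)^{1/2}\le C|w|\bar\Delta\,e^{C|w|+Cb(w^2+G^2)}.$$
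Thus $|W|\le C\bar\Delta e^{(w^2+G^2)/32}$ for small $b$. For small $c$ it follows that $W^2e^{c|W|}\le C\bar\Delta^2e^{(w^2+G^2)/8}$. Lemma 1(c) gives the second claim.

The conditional mean $\mathbb E[W|U]$ is a mutual information, so it is nonnegative. It depends only on $[U]$. By (10) and Lemma 1(c), the region $|[U]|>Kb$ contributes at most $Cb^2+Cb/K$ to $\mathbb EW$.

At $[U]=bv$ with $v$ fixed, $\Delta$ tends almost surely to $R(\mathbf 1\{v+G<0\}-\mathbf 1\{v+G'<0\})$. Dominated convergence, first in (9) and then using (10), shows that the conditional mean tends boundedly to $I(G;Y_v)$. Hence the region $|[U]|\le Kb$ contributes
$$b\Big(\rho(r')\int_{-K}^KI(G;Y_v)\,dv+o(1)\Big).$$
Let $K\to\infty$. ∎

The next identity is a form of de Bruijn's identity.

**Lemma 5.** *The score $\psi^*(v,y)=\partial_v\log q_v(y)$ satisfies*
$$\psi^*(v,Y_v)=\mathbb E[G|Y_v],\qquad\int\mathbb E\,\psi^*(v,Y_v)^2\,dv=\mathcal I.$$

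*Proof.* The first identity follows by differentiating $q_v(y)=\int\phi(t-v)\phi_\sigma(y-R\mathbf 1\{t<0\})\,dt$.

Let $j(v)=I(G;Y_v)$. This is the differential entropy of $q_v$ minus a constant. Since $\partial_v^2q_v=-v\,\partial_vq_v$,
$$j''(v)=-vj'(v)-\mathbb E\,\psi^*(v,Y_v)^2.$$
The function $j$ is at most the binary entropy of $\Phi(v)$. Also $|j'(v)|\le C\phi(v)$, because $|\log q_v(y)|\le C(1+y^2)$. Integrating over $v$, the boundary terms vanish and $-\int vj'=\int j=\mathcal I$. ∎

We have $|\psi^*|\le\phi(v)/\Phi(-|v|)$ and $\partial_v\psi^*=-v\psi^*-(\psi^*)^2$. So the truncated score $\psi$ is bounded, continuous, and Lipschitz in $v$ uniformly in $y$.

### C. Upper bounds

Algorithm 2 reuses its main batch, so we analyze a round for all possible sets $T$ at once. Condition on the vector $h$ used by Refit in that round. Call $T\supseteq T_0$ *admissible* if
$$|T|\le Cs,\qquad\|\Gamma(h_T)-x_T\|\le\gamma_n\epsilon,\qquad d:=\|x_{T^c}\|\ge(1+\eta)\epsilon_{\rm alg},$$
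where $C$ is any fixed constant.

**Lemma 6.** *For large $K_1$ and a sufficiently fine grid, w.h.p. one round maps every admissible $T$ to a set $T^+$ with*
$$\|x_{(T^+)^c}\|^2\le\frac{d^2}{1+\eta/3}.$$

*Proof.* Put $b=\sqrt{d^2+\tau^2}\in[c\ell,(B+1)\ell]$, and let $\beta$ be the nearest grid value. Define
$$u=x_{T^c}/d,\qquad g_i=\langle a_i,u\rangle,\qquad\psi_i=\psi([\langle a_i,x_T\rangle]/\beta,y_i),$$
$$N^2=\sum_i\psi_i^2,\qquad\mu=N^{-1}\sum_ig_i\psi_i,\qquad Z^0=\sum_ia_i\psi_i.$$
These depend on $T$ only through $T\cap S$, which takes at most $2^s$ values.

*Signal strength.* Write $bG_i=dg_i+\tau\xi_i$. The variable $g_i-(d/b)G_i$ is independent of $\psi_i$. Rescaling near the folds as in Lemma 4 gives
$$\mathbb Eg_i\psi_i=d\rho(r)\Big(\int\mathbb E[G\psi(vb/\beta,Y_v)]\,dv+o(1)\Big),$$
$$\mathbb E\psi_i^2=b\rho(r)\Big(\int\mathbb E\,\psi(vb/\beta,Y_v)^2\,dv+o(1)\Big).$$
By Lemma 5, both integrals are as close to $\mathcal I$ as we wish if $K_1$ is large and then $b/\beta$ is close to one.

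By Lemma 1(a), inequality (3) applies to both averages with $\Sigma=C\ell$. Deviations of size $\epsilon L^{-1/4}$ have probability at most $2e^{-cs\sqrt L}$. A union bound and (6) therefore give, for all admissible $T$,
$$N^2\asymp m\ell,\qquad\mu^2\ge(1-\eta/4)\,m\kappa d^2/b\ge(2+\eta)sL. \tag{11}$$

*Noise.* Condition on the columns in $T\cap S$ and on all $g_i,\xi_i,w_i$. Outside $T\cap S$, we then have $Z^0/N=\mu u+\zeta$, where $\zeta$ is a standard Gaussian vector on the orthogonal complement of $u$. Its coordinates outside $S$ are independent $N(0,1)$.

Integrating the bound $\mathbb P(|G|>t)\le e^{-t^2/2}$ gives
$$\mathbb E\exp\big((|G|-\sqrt{2L})_+^2/4\big)\le1+s/n.$$
By Markov's inequality, except with probability $2e^{-s}$,
$$\sum_{j\notin S}(|\zeta_j|-\sqrt{2L})_+^2\le8s,\qquad\|\zeta_{S\setminus T}\|^2\le8s. \tag{12}$$
Since $2^se^{-s}\to0$, this holds for all $T$ simultaneously.

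*Replacing $x_T$ by $z=\Gamma(h_T)$.* The resulting change $\Delta_i$ in $\psi_i$ satisfies $|\Delta_i|\le C\min(1,\gamma_n\epsilon|g_i'|/\ell)$, for a Gaussian $g_i'$ of variance at most one. It vanishes unless $\langle a_i,z\rangle$ or $\langle a_i,x_T\rangle$ lies within $C\ell$ of a fold.

For a unit vector $u'$, put $X_i=|\langle a_i,u'\rangle\Delta_i|$. For every fixed $\lambda>0$, Lemma 1(a) gives
$$\mathbb Ee^{\lambda X_i}\le1+\lambda\mathbb E[X_ie^{\lambda X_i}]\le1+C_\lambda\gamma_n\epsilon.$$
Hence, for fixed $\theta>0$,
$$\mathbb P\Big(\sum_iX_i>\theta m\epsilon\Big)\le e^{-(\lambda\theta-o(1))m\epsilon}.$$
We have $m\epsilon\ge sL$, and $\lambda$ is arbitrary. We may therefore take a union bound over the $e^{O(sL)}$ choices of $T$ and of a sparse net point $u'$. This yields
$$\max_{|J|\le s}\|(Z-Z^0)_J\|=o(m\epsilon)=o(N\sqrt{sL}). \tag{13}$$

*Selection.* Let $\vartheta$ be the smallest value of $|Z_j|/N$ marked at scale $\beta$. At least $s$ of the $2s$ marked indices lie outside $S$. Applying (12) and (13) to $s$ of them gives $\sqrt s\,\vartheta\le(1+o(1))\sqrt{2sL}$.

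On $J=S\setminus T^+$, every $|Z_j|/N$ is at most $\vartheta$. Applying (12) and (13) again gives $|\mu|\,\|u_J\|\le(1+o(1))\sqrt{2sL}$. Now use (11). ∎

**Theorem 7.** *With suitable constants, Algorithms 1 and 2 return $\hat x$ with*
$$\|\hat x-x\|\le(1+2\eta)\epsilon_{\rm alg}\quad\text{w.h.p.}$$
*If $D$ is bounded, they use $O_\eta(mn)$ arithmetic operations and scalar function evaluations.*

*Proof.* In each round, the current $T$ is independent of that round's refitting batch. By Lemma 3, w.h.p. either $T$ is admissible or $\|x_{T^c}\|<(1+\eta)\epsilon_{\rm alg}$. The latter property persists as $T$ grows.

Initially $\|x_{T^c}\|\le B\epsilon=O(\epsilon_{\rm alg})$, so Lemma 6 shows that a constant number of rounds suffices. The last refit adds $o(\epsilon)$ to the error, and all refits together use $o(m)$ observations. Each observation is processed a constant number of times, at cost $O(n)$. ∎

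**Theorem 8.** *There is an estimator such that, for every signal in the class,*
$$\|\hat x-x\|\le(1+3\eta)\epsilon_\star\quad\text{w.h.p.}$$

*Proof.* By (2),
$$\frac{\epsilon_{\rm alg}^2}{\epsilon_\star^2}\le\frac{4\epsilon_0+2\tau}{\epsilon_0+2\tau}.$$
If $\tau$ exceeds a sufficiently large constant times $sL/m$, Theorem 7 therefore suffices. Otherwise $\tau=O(\epsilon)$ and $m\epsilon=O(sL)$, and we use Algorithm 3.

The algorithm examines at most $\binom ns(3BL)^s=e^{(1+o(1))sL}$ pairs $(J,z)$. Each has $\|x_{J^c}\|\le2B\epsilon$. Put $b_J^2=\|x_{J^c}\|^2+\tau^2$ and
$$\mathcal L(z)=\sum_i\log\frac{\phi_\sigma(\sigma w_i)}{p_\tau(y_i|\langle a_i,z\rangle)},\qquad\mathcal W(J)=\sum_i\log\frac{\phi_\sigma(\sigma w_i)}{p_{b_J}(y_i|\langle a_i,x_J\rangle)}.$$
The algorithm minimizes $\mathcal L$. Three estimates hold w.h.p.

First, $\mathcal W(J)$ depends only on $J\cap S$. Lemma 4, inequality (3) with $t=\epsilon L^{-1/4}$, and a union bound over $2^s$ sets give
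$$\mathcal W(J)=m'\kappa b_J+o(sL)$$
for all candidate $J$ and for $J=S$.

Second, $p_{b_J}(\cdot|\langle a_i,x_J\rangle)$ is the true density of $y_i$ given $(a_i)_J$. If $z$ is supported on $J$, then $p_\tau(\cdot|\langle a_i,z\rangle)$ is another density determined by $(a_i)_J$. Thus $\mathbb Ee^{\mathcal W(J)-\mathcal L(z)}=1$. Markov's inequality and a union bound give, for all pairs,
$$\mathcal W(J)\le\mathcal L(z)+(1+o(1))sL.$$

Third, some net point $z'$ lies within $\epsilon/L$ of $x$. The variable $\mathcal L(z')-\mathcal W(S)$ is the log-likelihood ratio of $x$ against $z'$. By convexity of relative entropy and Lemma 1(c), its mean is at most
$$\frac{m'}{2\sigma^2}\,\mathbb E\big(f(\langle a,x\rangle+\tau\xi)-f(\langle a,z'\rangle+\tau\xi)\big)^2\le Cm\epsilon/L=O(s).$$
Its negative part has mean at most one. So $\mathcal L(z')\le\mathcal W(S)+s\sqrt L$ w.h.p.

Combining these estimates with $\mathcal L(\hat z)\le\mathcal L(z')$ gives
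$$m'\kappa(b_{\hat J}-\tau)\le(1+o(1))sL.$$
By (6), $\|x_{\hat J^c}\|\le(1+\eta)\epsilon_\star$. Lemma 3 completes the proof. ∎

### D. Lower bounds

Fix any allowed amplitude $r$, and let $k=s-1$. For a $k$-subset $V\subseteq\{2,\dots,n\}$, set
$$x^V=\sqrt{r^2-d^2}\,e_1+d\,u^V,\qquad u^V=\mathbf 1_V/\sqrt k.$$
Let $P_V$ be the law of the data, and let $P$ be its average over uniform $V$. Under $Q$, the vector $y$ and the first column have the same joint law as under $P$, while the other columns are standard Gaussian and independent of them.

Put $U_i=\sqrt{r^2-d^2}\,a_{i1}$, $b^2=d^2+\tau^2$ and $b_T^2=b^2-d^2|T|/k$. For $T\subseteq\{2,\dots,n\}$ with $|T|\le k$, define
$$\mathcal R_T=\prod_{i=1}^m\frac{p_{b_T}\big(y_i\,\big|\,U_i+dk^{-1/2}\sum_{j\in T}a_{ij}\big)}{p_b(y_i|U_i)}.$$
Then $\mathcal R_V=dP_V/dQ$. For $T\subseteq V$, averaging $\mathcal R_V$ over independent Gaussian columns in $V\setminus T$ gives $\mathcal R_T$.

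**Lemma 9.** *There are $\gamma,c_\eta>0$ such that, eventually,*
$$P_V\big(\mathcal R_T>e^{(1-\eta/4)|T|L}\big)\le e^{-c_\eta|T|L} \tag{14}$$
*in each of the following cases:*

(a) *$d=(1-\eta)\epsilon_\star$ and $T\subseteq V$;*

(b) *$d=(1-\eta)\epsilon_{\rm alg}$, $T\subseteq V$ and $|T|\le\gamma k$.*

*Proof.* Represent one observation as $y=f(U+G_{b^2})+\sigma w$, where $(G_v)$ is Brownian motion. For small $\lambda>0$ and $0\le v\le b^2$, put
$$X_v=\log\frac{p_{\sqrt{b^2-v}}(y|U+G_v)}{p_b(y|U)},\qquad H(v)=\mathbb Ee^{\lambda X_v}-1.$$
Then $\mathbb E_{P_V}\mathcal R_T^\lambda=(1+H(d^2|T|/k))^m$.

We claim that $H$ is convex. Make $(G_v)$ independent of $(U,y)$. Under this law, $e^{X_v}$ is a mean-one martingale and $H(v)+1$ is its moment of order $1+\lambda$. So $H$ is nondecreasing and $H(0)=0$.

Latała and Oleszkiewicz [21] show that, for $0<\lambda\le1$, the functional $Y\mapsto\mathbb EY^{1+\lambda}-(\mathbb EY)^{1+\lambda}$ is convex on nonnegative random variables. The difference $H(v+t)-H(v)$ is the mean of this functional applied to $e^{X_{v+t}}$, as a function of the last Brownian increment of length $t$. Averaging out an earlier increment lowers $v$ and, by Jensen's inequality, cannot increase this mean. Thus $H$ has nondecreasing increments, and the claim follows.

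For $\theta\in(0,1]$, the variable $X_{\theta b^2}$ is a difference of two variables $W$ from Lemma 4, at scales $b$ and $b\sqrt{1-\theta}$. Therefore
$$H(\theta b^2)\le\lambda\kappa b\big(1-\sqrt{1-\theta}+C\lambda+o(1)\big).$$
By convexity, for $v\le\theta b^2$,
$$H(v)\le\frac{\lambda\kappa v}{b}\Big(\frac1{1+\sqrt{1-\theta}}+\frac{C\lambda+o(1)}\theta\Big).$$

In case (a), take $\theta=\max(d^2/b^2,\gamma)$. Here (6) gives
$$\frac{d^2}{b(1+\sqrt{1-d^2/b^2})}=b-\tau\le(1-\eta)\epsilon_0.$$
In case (b), take $\theta=\gamma$. Here (6) gives $d^2/b\le2(1-\eta)\epsilon_0$. In both cases, since $m\kappa\epsilon_0=sL$,
$$mH(d^2|T|/k)\le\lambda|T|L\,\frac sk\Big(\frac{2(1-\eta)}{1+\sqrt{1-\gamma}}+\frac{C\lambda+o(1)}\gamma\Big).$$
For small $\gamma$ and then small $\lambda$, this is at most $\lambda(1-\eta/2)|T|L$. Markov's inequality gives (14). ∎

**Theorem 10.** *Let $d=(1-\eta)\epsilon_\star$ and let $V$ be uniform. Every estimator, even one that knows $r$, satisfies*
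$$\|\hat x-x^V\|\ge(1-2\eta)\epsilon_\star$$
*with probability tending to one.*

*Proof.* Fix $\alpha>0$. The posterior probability of the sets $V'$ with $|V'\cap V|\ge\alpha k$ is $\mathcal N/\bar{\mathcal R}$, where $\bar{\mathcal R}=dP/dQ$ and
$$\mathcal N=\binom{n-1}k^{-1}\sum_{|V'\cap V|\ge\alpha k}\mathcal R_{V'}.$$

Condition on $V$, $y$ and the columns in $V\cup\{1\}$. The conditional mean of $\mathcal R_{V'}$ is $\mathcal R_{V'\cap V}$. The fraction of sets $V'$ containing a given $T$ is at most $(k/(n-1))^{|T|}\le e^{-|T|L}$. By (14) and a union bound over $2^k$ sets, w.h.p. the conditional mean of $\mathcal N$ is at most
$$\sum_{T\subseteq V,\ |T|\ge\alpha k}e^{-|T|L}\mathcal R_T\le2^ke^{-\eta\alpha kL/4}.$$
Also $P(\bar{\mathcal R}\le e^{-s})\le e^{-s}$. Hence $\mathcal N/\bar{\mathcal R}\to0$ in probability.

Since $\alpha$ was arbitrary, a posterior draw $V'$ satisfies
$$\mathbb E\,\|\mathbb E[u^V\mid\text{data}]\|^2=\mathbb E|V\cap V'|/k\to0.$$
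Let $\hat u$ be a unit vector whose span contains $\hat x_{\{2,\dots,n\}}$. The entries of $u^V$ are nonnegative, so
$$\mathbb E|\langle\hat u,u^V\rangle|\le\mathbb E\|\mathbb E[u^V\mid\text{data}]\|\to0.$$
Finally, $\|\hat x-x^V\|^2\ge d^2(1-\langle\hat u,u^V\rangle^2)$. ∎

**Remark 1 (the linear sensor).** The comparison with [2] holds on our signal class. For $f(t)=t$, a Gaussian integral gives
$$1+H(v)=(1-q)^{-\lambda/2}(1-\lambda^2q)^{-1/2},\qquad q=\frac v{d^2+\tau^2+\sigma^2}.$$
For small $\lambda$, this yields (14) with $d=(1-\eta)\sqrt{2(\sigma^2+\tau^2)sL/m}$. The proof of Theorem 10 then gives the lower bound $(1-o(1))\sqrt{2(\sigma^2+\tau^2)sL/m}$.

Observations (1) can be simulated from linear observations with noise level $\tau$. So a fixed $\tau>0$ forces error at least $(1-o(1))\tau\sqrt{2sL/m}$ for the modulo sensor too.

We finish with the computational barrier. A statistic has *column degree* at most $j$ if it is a sum of functions in $L^2(Q)$, each depending on $y$, the first column and at most $j$ other columns. This class contains all polynomials of degree $j$ in the data.

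**Theorem 11.** *Suppose $s=n^{o(1)}$ and $d=(1-\eta)\epsilon_{\rm alg}$. Uniformly over statistics $\Psi$ of column degree at most $\gamma k$,*
$$|\mathbb E_P\Psi-\mathbb E_Q\Psi|\le o(1)\big(\sqrt{\operatorname{Var}_P\Psi}+\sqrt{\operatorname{Var}_Q\Psi}\big).$$

*Proof.* Let $\mathcal E_V$ be the event that $\mathcal R_T\le e^{(1-\eta/4)|T|L}$ for all $T\subseteq V$ with $1\le|T|\le\gamma k$. By (14), its failure probability is
$$\pi\le\sum_{j\ge1}(ke^{-c_\eta L})^j=o(1).$$
Put $\tilde{\mathcal R}=\mathbb E_V[\mathcal R_V\mathbf 1_{\mathcal E_V}]$. Take its orthogonal Hoeffding decomposition under $Q$ in columns $2,\dots,n$, conditionally on $y$ and the first column.

The component indexed by $\emptyset$ lies in $[0,1]$ and has mean $1-\pi$. Its squared distance from $1$ is thus at most $\pi$.

Let $1\le|T|=j\le\gamma k$. The $T$-component of $\mathcal R_V\mathbf 1_{\mathcal E_V}$ vanishes unless $T\subseteq V$. In that case, its squared norm is at most that of the conditional expectation given $y$ and the columns in $T\cup\{1\}$, which is at most
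$$\mathbb E_Q\big[\mathcal R_T^2\mathbf 1\{\mathcal R_T\le e^{(1-\eta/4)jL}\}\big]\le e^{(1-\eta/4)jL}.$$
Since $\mathbb P(T\subseteq V)\le e^{-jL}$, these components of $\tilde{\mathcal R}$ have total squared norm at most
$$\sum_{j\ge1}n^je^{-2jL}e^{(1-\eta/4)jL}=\sum_{j\ge1}(se^{-\eta L/4})^j=o(1).$$

Normalize so that $\mathbb E_Q\Psi=0$. Orthogonality gives $|\mathbb E_Q[\Psi\tilde{\mathcal R}]|\le o(1)\sqrt{\operatorname{Var}_Q\Psi}$. Cauchy–Schwarz on the event $\mathcal E_V^c$ gives
$$|\mathbb E_Q[\Psi\tilde{\mathcal R}]-(1-\pi)\mathbb E_P\Psi|\le\sqrt{\pi\operatorname{Var}_P\Psi}.$$
These two bounds prove the theorem. ∎

**Remark 2 (relation to estimation).** An estimator with error at most $(1-2\eta)\epsilon_{\rm alg}$ would distinguish $P$ from $Q$ using $o(m)$ further observations. Form $\hat u$ as above, and compute the Refit statistic $h$ at $z=re_1$. Under $P$, Lemma 2 gives $|\langle h,\hat u\rangle|\ge c\epsilon$ w.h.p. Under $Q$, this inner product has mean zero and variance $o(\epsilon^2)$.

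## VI. Numerical values

This section evaluates the asymptotic formulas; it reports no simulations.

As $R/\sigma\to\infty$, the constant $\mathcal I$ tends to the integral of the binary entropy of $\Phi$, which is approximately $1.806$. For $\tau=0$ and large $R/\sigma$, we obtain:

| Model | $\epsilon_\star$ | $\epsilon_{\rm alg}$ |
|---|---|---|
| Two periods, $r=1$ | $1.39\,sL/m$ | $2.78\,sL/m$ |
| Full modulo, $r\ge R$ | $0.554\,R\,sL/m$ | $1.11\,R\,sL/m$ |

The second row depends on neither the amplitude nor the noise level. In the first row, $1.39/\pi\approx0.44$ is the constant found by Opper and Haussler [22] for learning a dense perceptron.

For example, take $R=4$ and $r=1$, as in [1], with $\sigma=1/2$ and $m=400sL$. The leading error terms are $0.035$ for the linear sensor, $0.0069$ for Algorithm 2, and $0.0035$ for Algorithm 3.

## VII. Discussion

The measurements near a fold, whose bin-indices are hardest to predict from an estimate of the signal, determine the optimal accuracy of a modulo sensor. We found that accuracy exactly and showed that it can exceed the accuracy of an ideal linear sensor by an unbounded factor.

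The guarantees are asymptotic and apply to each fixed signal. They require that readout noise is not itself wrapped, since wrapped noise acts as noise before the fold. Theorem 11 concerns a restricted class of tests, so it is evidence that the factor two is necessary for efficient algorithms, and not a proof of this. It remains open to extend that barrier to polynomial sparsity, and to find the exact constant for recovery of all signals with one matrix.
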